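\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assmp}{Assumption}[section]
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\tS}{\widetilde\Sigma}

\begin{document}

\title{The Price of Pairwise Robust Covariance Estimation\\ in Factor Models with Large Loadings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a factor model with observed factors, the idiosyncratic covariance can be estimated by the Schur complement of a robust pilot matrix built one entry at a time. We ask how accurate this can be when the loadings are $\Lambda$ times larger than the noise. Under bounded fourth moments and with at least three factors, we find the minimax error over all pilots whose entries are arbitrary functions of the two series involved. At confidence $1-\delta$ it is of order
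\[
n^{-1/2}\min\big\{\Lambda^{5/3}\sqrt{\log(1/\delta)},\ \Lambda\delta^{-1/6},\ \delta^{-1/2}\big\}.
\]
The rate is attained by truncating the two members of each product at different levels. In contrast, every pairwise pilot with the optimal entrywise rate, including the Huber pilot, incurs an error of order $\Lambda^2\sqrt{\log(1/\delta)/n}$. Entrywise accuracy must therefore be given up to improve the Schur complement, and we determine the tradeoff. The lower bounds come from an inequality limiting how close to bilinear a robust covariance estimator can be.
\end{abstract}

\textbf{Keywords:} Pairwise covariance estimator, Approximate factor model, Schur complement, Minimax rate.

\section{Introduction}

Many robust estimators of a large covariance matrix compute each entry from the two relevant series alone. The idea goes back at least to \cite{GK72}. In high dimensions it has been carried out with rank correlations \citep{LT18}, truncated data \citep{FWZ21}, medians of means, and $M$-estimators in the spirit of \cite{Cat12}; see \cite{ABFL18} and \cite{KMRSZ19}. With four moments, the last three methods reach the optimal max-norm rate $\sqrt{\log p/n}$. We call all such estimators \emph{pairwise}. They are exactly the estimators for which adding or deleting a series leaves the other entries unchanged.

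\cite{FWZ16} brought this approach to the approximate factor model
\begin{equation}\label{model}
y_t=Bf_t+u_t,\qquad t=1,\dots,n,
\end{equation}
where the returns $y_t\in\mathbf R^p$ and the factors $f_t\in\mathbf R^r$ are both observed. They estimate the joint covariance of $(y_t,f_t)$ by an entrywise Huber pilot, take a Schur complement to estimate $\Sigma_u=\Cov(u_t)$, and threshold it. Their main theorem shows that any pilot with the optimal max-norm rate recovers the light-tailed rates of \cite{FLM11}. The loadings are bounded by a constant throughout.

What happens when the factors explain almost all of the variance, as they do for diversified funds? Suppose the noise has unit size and the loadings have size $\Lambda$. The Schur complement is then a difference of two quantities of order $\Lambda^2$. For the sample covariance their errors cancel by bilinearity, and $\Lambda$ plays no role. For a robust pilot, the max-norm argument gives only $\Lambda^2\sqrt{\log p/n}$. We ask how much of the cancellation a pairwise pilot can keep while remaining robust.

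We answer this for every fixed $r\ge3$, which includes the model of \cite{FF93}. At confidence $1-\delta$, the minimax error over all pairwise pilots is of order
\begin{equation}\label{rate}
\rho=\frac1{\sqrt n}\min\Big\{\Lambda^{5/3}\sqrt{\log(1/\delta)},\ \ \Lambda\,\delta^{-1/6},\ \ \delta^{-1/2}\Big\}.
\end{equation}
The first term governs the usual high-dimensional regime. It extends the range of consistency from $\Lambda\ll(n/\log p)^{1/4}$ to $\Lambda\ll(n/\log p)^{3/10}$, and no pairwise pilot goes further. The gain cannot come from a finer analysis of the pilots cited above: we prove that entrywise optimality by itself forces the factor $\Lambda^2$.

This work belongs to a longer discussion of the properties lost when a covariance is made robust. Pairwise estimators are not affine equivariant, which motivated the orthogonalization of \cite{MZ02}. \cite{NT15} showed that robust plug-in methods can lose algebraic properties of the covariance, and \cite{Vir18} characterized the covariance among scatter functionals by such properties. These results concern population functionals and give no rates. Estimators that use whole observation vectors have sharp operator-norm guarantees \citep{AZ22,OR22} and affine-invariant guarantees \citep{OR19}. In our problem, too, a procedure that is not pairwise can avoid any dependence on $\Lambda$. Thus \eqref{rate} measures the cost of the pairwise construction itself. We know of no earlier lower bound for this cost, and of no earlier pairwise bound that is $o(\Lambda^2)$ with logarithmic dependence on $1/\delta$.

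For a vector or matrix, $\|\cdot\|_\infty$ is the largest absolute entry. The operator norm is $\|\cdot\|$, and $\|X\|_{L_q}=(E|X|^q)^{1/q}$. We always take $\delta\le1/2$ and write
\[
L=\log(1/\delta),\qquad w=\sqrt{L/n}.
\]
The positive constants $c,C$ may change between occurrences. Unless stated otherwise, they depend only on $r$ and the moment bound $K$ below.

Section \ref{sec2} defines the problem and the new pilot. Section \ref{sec3} states the results, and the appendix contains the proofs.

\section{Pairwise covariance estimation}\label{sec2}

Let $z_t=(y_t^T,f_t^T)^T$ be iid with covariance $\Sigma_z$, and let $b_i^T$ be the $i$th row of $B$. Write $\Sigma_f=\Cov(f_t)$ and $\Sigma=\Cov(y_t)=B\Sigma_fB^T+\Sigma_u$. We assume $p\ge2$.

\subsection{Assumptions}

Fix $K\ge K_0$, where $K_0$ is a sufficiently large universal constant. For $\Lambda\ge1$, let $\mathcal P(\Lambda)$ be the set of laws satisfying \eqref{model} and the following conditions.

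\begin{assmp}
The vectors $f_t$ and $u_t$ are centered and uncorrelated. Their coordinates have fourth moments at most $K$, and the eigenvalues of $\Sigma_f$ and $\Sigma_u$ lie in $[K^{-1},K]$.
\end{assmp}

\begin{assmp}
$\|B\|_\infty\le\Lambda$.
\end{assmp}

Let $Z_k\in\mathbf R^n$ be the $k$th observed series. A \emph{pairwise pilot} is a symmetric matrix with entries
\[
(\hS_z)_{kl}=T_{kl}(Z_k,Z_l).
\]
The $T_{kl}$ are arbitrary measurable functions. They may depend on $n,p,r,K,\Lambda,\delta$ and on a common random seed. Partitioning the pilot according to $(y_t,f_t)$ gives the estimators of \cite{FWZ16},
\begin{equation}\label{schur}
\hS_f=\hS_{22},\qquad \widehat B=\hS_{12}\hS_{22}^{-1},\qquad \hS_u=\hS_{11}-\hS_{12}\hS_{22}^{-1}\hS_{21}.
\end{equation}
For a pair of assets $i\ne j$, put
\[
e_f=\|\hS_f-\Sigma_f\|_\infty,\qquad e_B=\max_{k\in\{i,j\}}\|\widehat b_k-b_k\|_\infty,\qquad e_u=\max_{k,l\in\{i,j\}}|(\hS_u-\Sigma_u)_{kl}|,
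\]
with $e_B=e_u=\infty$ if $\hS_{22}$ is singular. A bound on these errors holds \emph{at level $\delta$} if it has probability at least $1-\delta$ for each law in $\mathcal P(\Lambda)$ and each pair. The minimax error is
\[
\mathcal E=\inf\big\{\epsilon:\ \text{some pairwise pilot has }\max(e_f,e_B,e_u)\le\epsilon\text{ at level }\delta\big\}.
\]

\subsection{Two-level estimation procedure}

Let $\psi_R(x)=\max(-R,\min(x,R))$, applied coordinatewise, and let $\psi_\infty$ be the identity. Put $\ell_k=\Lambda$ if series $k$ is an asset and $\ell_k=1$ if it is a factor. Choose $0<R\le R'\le\infty$.

\begin{itemize}
\item[] \textbf{Step 1.} With $x_t=(y_t^T/\Lambda,f_t^T)^T$, compute
\begin{equation}\label{pilot}
\widehat S=\frac1{2n}\sum_{t=1}^n\big\{\psi_R(x_t)\psi_{R'}(x_t)^T+\psi_{R'}(x_t)\psi_R(x_t)^T\big\},
\end{equation}
and set $(\hS_z)_{kl}=\ell_k\ell_l\widehat S_{kl}$.
\item[] \textbf{Step 2.} Form \eqref{schur}. Apply hard or soft thresholding to the off-diagonal entries of $\hS_u$ at the levels $\tau\{(\hS_u)_{ii}(\hS_u)_{jj}\}^{1/2}$, and call the result $\hS_u^{\mathcal T}$.
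\item[] \textbf{Step 3.} Return $\hS^{\mathcal T}=\widehat B\hS_f\widehat B^T+\hS_u^{\mathcal T}$.
\end{itemize}

Steps 2 and 3 are those of \cite{FWZ16}. The three terms of \eqref{rate} correspond, in order, to
\begin{equation}\label{tuning}
(R,R')=(\Lambda^{-1/3}w^{-1/2},\,w^{-1/2}),\qquad (n^{1/4}\delta^{1/12},\,\infty),\qquad(\infty,\infty).
\end{equation}

When $R=R'$, \eqref{pilot} is the truncated-data estimator of \cite{FWZ21}. Transforming only one member of a product is familiar from the Gini covariance \citep{SY87}. Unequal levels help for the following reason. On a day when some coordinate exceeds $R$ but none exceeds $R'$, one member of each product is still linear in the data. The factors cancel exactly in that member, so truncation costs a factor $\Lambda$ instead of $\Lambda^2$. The full factor $\Lambda^2$ is paid only beyond $R'$, where a small $R$ limits the damage.

Like the Huber pilot, \eqref{pilot} need not be positive semidefinite. A max-norm projection, if wanted, should be applied to $\hS_u$, since projecting $\hS_z$ need not preserve the cancellation.

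\section{Theoretical analysis}\label{sec3}

\subsection{The minimax rate}

The upper bounds follow from a statement about portfolios that needs no factor structure.

\begin{lem}\label{lem:up}
Let $x_1,\dots,x_n$ be iid vectors of any dimension whose coordinates have fourth moments at most $C$. Let $S=Ex_1x_1^T$, and let $\widehat S$ be given by \eqref{pilot} with $R<\infty$. Fix $\theta,\theta'$ with $\ell_1$ norms at most $\lambda$, such that $\theta^Tx_1$ and $\theta'^Tx_1$ have $L_4$ norms at most $\nu$. With probability at least $1-\delta$,
\[
|\theta^T(\widehat S-S)\theta'|\le C\lambda\nu(R^{-2}+w)+
\begin{cases}
C\lambda^2R\,(R'^{-3}+R'w^2),&R'<\infty,\\
C\lambda\nu R\,n^{-3/4}\delta^{-1/4},&R'=\infty.
\end{cases}
\]
\end{lem}

For $\nu\le\lambda$, the choice $R'=w^{-1/2}$ and $R=(\nu/\lambda)^{1/3}R'$ gives the error $C\nu^{1/3}\lambda^{5/3}w$. The gross-exposure inequality of \cite{FZY12} gives $\lambda^2$ times the max-norm error. The improvement concerns well-hedged portfolios, for which $\nu\ll\lambda$. The residual $u_{it}$ is such a portfolio, with $\lambda\le(r+1)\Lambda$ and $\nu\le K^{1/4}$.

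\begin{thm}\label{thm:main}
Let $r\ge3$, $\Lambda\ge1$, $\delta\le c$ and $w\le c$, and let $\rho$ be as in \eqref{rate}. Then
\[
\mathcal E\ge c\min(\rho,1),\qquad\text{and}\qquad \mathcal E\le C\rho\quad\text{if }\rho\le c.
\]
For every $r\ge1$, each tuning in \eqref{tuning} attains the corresponding term of \eqref{rate} up to a constant, provided that term is at most $c$.
\end{thm}

The lower bound uses only laws with diagonal $\Sigma_u$, so sparsity does not remove it. It also needs less than a fully pairwise pilot. It suffices that $(\hS_{11})_{ij}$ depends only on assets $i$ and $j$, that $\widehat b_i$ depends only on asset $i$ and the factors, and that $\hS_f$ depends only on the factors. In particular, estimating the loadings by robust regression does not improve on \eqref{rate}.

For comparison, split the sample into $\lceil CL\rceil$ blocks, compute \eqref{schur} from the sample covariance of each block, and take entrywise medians of the results. By Chebyshev's inequality each block has error at most $Cw$ with probability $0.9$, whatever the value of $B$. The medians therefore have error at most $Cw$ at level $\delta$. So robustness applied after the Schur complement costs nothing in $\Lambda$, while robustness applied pairwise before it costs \eqref{rate}.

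The rate carries over to the whole procedure. For $0\le q<1$, let $m_q=\max_i\sum_j|(\Sigma_u)_{ij}|^q$, with $0^0=0$.

\begin{cor}\label{cor}
Let $\omega=\Lambda^{5/3}\sqrt{\log p/n}$. Use the first tuning in \eqref{tuning} with $\delta=p^{-4}$, and let $\tau$ be a sufficiently large constant multiple of $\omega$. If $\omega+m_q\omega^{1-q}\le c$, then with probability at least $1-p^{-2}$,
\[
\|\hS_f-\Sigma_f\|_\infty+\|\widehat B-B\|_\infty+\|\hS_u-\Sigma_u\|_\infty\le C\omega,\qquad
\|\hS_u^{\mathcal T}-\Sigma_u\|\le Cm_q\omega^{1-q}.
\]
If also $B^TB\succeq (p/K)I_r$, then on the same event $\|(\hS^{\mathcal T})^{-1}-\Sigma^{-1}\|\le Cm_q\omega^{1-q}$.
\end{cor}

When $p\ge n$, no pairwise pilot improves the max-norm bound at this confidence. Indeed, $\omega\le1$ implies $\Lambda\le n^{3/10}$, and then $\rho\asymp\omega$ for $\delta=p^{-2}$.

We do not know the minimax rate for $r=1$ or $r=2$. The tuning also requires an upper bound on $\Lambda$, and we do not study adaptation to it.

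\subsection{Pilots with a prescribed entrywise accuracy}

We now consider the error in $\Sigma_u$ alone and relate it to the accuracy of the pilot. Let $e_z$ be the maximum of $|(\hS_z-\Sigma_z)_{kl}|/(\ell_k\ell_l)$ over the two assets and the $r$ factors.

\begin{thm}\label{thm:front}
Let $r\ge3$, $\Lambda\ge1$, $\delta\le c$ and $w\le\eta\le c\min(w^{3/5},n^{-1/2}\delta^{-1/6})$. Put
\[
\phi=\max\big\{\Lambda^2w\sqrt{w/\eta},\ \Lambda^{5/3}w\big\}.
\]
No pairwise pilot has both $e_z\le\eta$ and $e_u\le c\phi$ at level $\delta$. A pilot of the form \eqref{pilot} has $e_z\le C\eta$ and $e_u\le C\phi$ at level $\delta$.
\end{thm}

Applied to the rescaled series $x_t$, the Huber, truncated and median-of-means pilots all have $e_z\le Cw$. For small $w$ and $\delta$, their worst-case error in $\Sigma_u$ is therefore of order $\Lambda^2w$, as is that of any other entrywise optimal pairwise pilot. To reach $\Lambda^{5/3}w$, the entries must be less accurate by a factor of order $\Lambda^{2/3}$. Within the stated range, giving up more accuracy brings no further gain.

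\subsection{Additivity of robust covariance estimators}

Both lower bounds come from a fact about a single bivariate statistic $T:\mathbf R^n\times\mathbf R^n\to\mathbf R$, which may use an independent random seed. Define its additivity defects by
\begin{align*}
\partial_1T(a,b;v')&=T(a+b,v')-T(a,v')-T(b,v'),\\
\partial_2T(v;x,y)&=T(v,x+y)-T(v,x)-T(v,y),\\
\partial_{12}T(a,b;x,y)&=\partial_1T(a,b;x+y)-\partial_1T(a,b;x)-\partial_1T(a,b;y).
\end{align*}
Below, $v$ ranges over $\{a,b,a+b\}$ and $v'$ over $\{x,y,x+y\}$. A random $n\times4$ matrix $(a,b,x,y)$ is \emph{$\kappa$-regular} if its rows are iid and centered, their covariance matrix is at least $I_4/2$, their coordinates have fourth moments at most $30$, and $|\Cov(v,v')|\le\kappa$ for all $v,v'$. Here $\Cov$ refers to a single row.

\begin{thm}\label{thm:add}
There are universal constants $c_0,C_0>0$ with the following property. Let $\delta\le c_0$, $0<\gamma_2\le\gamma_1\le\gamma_0$ and $w\le\gamma_0\le c_0$. Suppose that on every $C_0\gamma_0$-regular sample, with probability at least $1-\delta$ and for all $v,v'$,
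\begin{equation}\label{defects}
\begin{gathered}
|T(v,v')-\Cov(v,v')|\le\gamma_0,\\
\max\{|\partial_1T(a,b;v')|,|\partial_2T(v;x,y)|\}\le\gamma_1,\qquad
|\partial_{12}T(a,b;x,y)|\le\gamma_2.
\end{gathered}
\end{equation}
Then
\begin{equation}\label{trade}
\gamma_2\gamma_1^{1/2}(n/L)^{3/4}+\gamma_1^{3/2}n^{3/4}\delta^{1/4}+\gamma_0(n\delta)^{1/2}\ge c_0.
\end{equation}
\end{thm}

A nearly bilinear statistic thus cannot beat the Chebyshev rate $(n\delta)^{-1/2}$. The proof starts from many moderate outliers, to which an accurate estimator must respond. By repeated halving and doubling, it turns them into one huge outlier, which a robust estimator must ignore. Small defects prevent the response from changing along the way. The telescoping is in the spirit of the stability theory of additive maps \citep{Hye41,Kal78}. Here the relations hold only with high probability, and this limits the admissible outlier sizes.

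\appendix
\section{Appendix}

\begin{proof}[\bf Proof of Lemma \ref{lem:up}]
Write $X=\theta^Tx_1$, $X'=\theta'^Tx_1$, $D=X-\theta^T\psi_R(x_1)$ and $D'=X'-\theta'^T\psi_{R'}(x_1)$. By symmetry it suffices to treat the sample mean of
\[
\zeta=(X-D)(X'-D')=XX'-DX'-(X-D)D'.
\]
For $1\le q\le4$, each coordinate of $x_1-\psi_R(x_1)$ has $L_q$ norm at most $CR^{1-4/q}$. Minkowski's inequality gives
\[
\|D\|_{L_{4/3}}\le C\lambda R^{-2},\qquad \|D'\|_{L_1}\le C\lambda R'^{-3},\qquad\|D'\|_{L_2}\le C\lambda R'^{-1}.
\]
Also $|X-D|\le\lambda R$ and $\|X-D\|_{L_4}\le C\lambda$. By H\"older's inequality,
\[
|E\zeta-EXX'|\le C\lambda\nu R^{-2}+C\lambda^2RR'^{-3},\qquad
\|\zeta\|_{L_2}\le C\lambda\nu+C\lambda^2R/R'.
\]
If $R'<\infty$, then $|\zeta|\le\lambda^2RR'$. Bernstein's inequality and $2w/R'\le R'^{-3}+R'w^2$ give the first case.

If $R'=\infty$, then $D'=0$ and $\|\zeta\|_{L_4}\le\lambda R\nu$. For iid centered variables $\zeta_t$, the inequality of \cite{FN71} states that
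\[
P\Big(\Big|\sum_{t\le n}\zeta_t\Big|>s\Big)\le CnE\zeta_1^4/s^4+2\exp\{-cs^2/(nE\zeta_1^2)\}.
\]
Applying it to copies of $\zeta-E\zeta$ gives the second case.
\end{proof}

\begin{proof}[\bf Proof of the upper bounds in Theorems \ref{thm:main} and \ref{thm:front}]
Let $W$ be the linear map taking $z_t$ to $(u_t,f_t)$, and let $\tS=W\hS_zW^T$. Its population version is $\mathrm{diag}(\Sigma_u,\Sigma_f)$, and direct calculation gives
\begin{equation}\label{shear}
\hS_f=\tS_{22},\qquad\widehat B-B=\tS_{12}\tS_{22}^{-1},\qquad\hS_u=\tS_{11}-\tS_{12}\tS_{22}^{-1}\tS_{21}.
\end{equation}
The coordinates of $x_t$ have fourth moments at most $(r+1)^4K$. Each entry of $\tS$ has the form $\theta^T\widehat S\theta'$ with $\lambda=(r+1)\Lambda$ and $\nu=K^{1/4}$. Apply Lemma \ref{lem:up}, with failure probability $\delta/(r+2)^2$, to the entries indexed by the two assets and the factors. The first two tunings give errors $C\Lambda^{5/3}w$ and $C\Lambda n^{-1/2}\delta^{-1/6}$. For the third, $\tS$ is the sample second-moment matrix of $(u_t,f_t)$, and Chebyshev's inequality gives $C(n\delta)^{-1/2}$. Once the error is small, $\|\tS_{22}^{-1}\|\le2K$, and \eqref{shear} proves the claim in Theorem \ref{thm:main}.

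For Theorem \ref{thm:front}, put $\eta_*=\min(\eta,\Lambda^{2/3}w)\ge w$, so that $\phi=\Lambda^2w^{3/2}\eta_*^{-1/2}$. Take $R=\eta_*^{-1/2}$ and $R'=w^{-1/2}$. Lemma \ref{lem:up} with $\lambda=1$ gives $e_z\le C\eta_*$, so the relevant entries of $\tS_{12}$ are at most $C\Lambda\eta_*$. With $\lambda=(r+1)\Lambda$, it bounds the errors in $\tS_{11}$ by $C(\Lambda\eta_*+\phi)\le C\phi$. Finally, $\Lambda^2\eta_*^2\le\phi$ because $\eta_*\le w^{3/5}$. Now use \eqref{shear}.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor}]
A union bound over pairs gives the max-norm statement. On that event the thresholds are of order $\omega$ and exceed twice the max-norm error. Each thresholded entry then has error at most $C\min(|(\Sigma_u)_{ij}|,\omega)\le C|(\Sigma_u)_{ij}|^q\omega^{1-q}$. Summing over a row bounds the operator norm.

For the inverse, write $\widehat B=QB$ with $Q=I+(\widehat B-B)(B^TB)^{-1}B^T$, so that $\|Q-I\|\le C\omega$. Then
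\[
\hS^{\mathcal T}=Q(B\hS_fB^T+\Psi)Q^T,\qquad \Psi=Q^{-1}\hS_u^{\mathcal T}Q^{-T},\qquad\|\Psi-\Sigma_u\|\le Cm_q\omega^{1-q}.
\]
The matrix $B\hS_fB^T+\Psi$ lies between $(1\pm Cm_q\omega^{1-q})\Sigma$ in the semidefinite order. Since $\|\Sigma^{-1}\|\le K$, the claim follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:add}]
In this proof $c,C$ are universal. Let $A\ge3$ be a universal constant to be fixed at the end, and let $C_A$ denote constants depending on $A$. We take $C_0=18A$ and $c_0\le1/(2A)$. Denote the left side of \eqref{trade} by $\Theta$. We may assume $\Theta\le1$, so that $n\gamma_1^2\le\delta^{-1/3}$.

Replace $T(v,v')$ by $\{T(v,v')-T(-v,v')-T(v,-v')+T(-v,-v')\}/4$. Regularity is preserved by sign changes, so \eqref{defects} now holds with probability at least $1-4\delta$, and $T$ is odd in each argument. Put $M=19A\gamma_0$. Call a realized sample \emph{good} if $|T(v,v')|\le M$ for all $v,v'$ and the defect bounds in \eqref{defects} hold.

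Let $G=(g_1,g_2,g_3,g_4)$ have iid Gaussian rows with standard normal coordinates. The pairs $(g_1,g_2)$ and $(g_3,g_4)$ are independent, and the correlation within each pair is $-1/2$. Thus $g_1+g_2$ and $g_3+g_4$ are also $N(0,I_n)$. Let $\sigma$ be an independent diagonal matrix of iid random signs. Let $N_0$ be the power of two in $[A^2n\gamma_0^2,2A^2n\gamma_0^2)$, so that $9L\le N_0\le n/2$.

Suppose $H$ is an independent $n\times4$ matrix with iid rows satisfying
\begin{equation}\label{adm}
E\|H_t\|_\infty^4\le5,\qquad P(H_t\ne0)\le2N_0/n.
\end{equation}
Then $G+\sigma H$ is $C_0\gamma_0$-regular, because its cross-covariances are at most $4E\|H_t\|_\infty^2\le4(10N_0/n)^{1/2}\le18A\gamma_0$. It is therefore good with probability at least $1-4\delta$.

\medskip\noindent\emph{Step 1: a path of outlier configurations.}
For $N=1,2,4,\dots$, let $s(N)$ be the largest power of two with $Ns^4/n\le\delta^{-1/(40N)}$. Let $s(1/2)$ be the largest power of two with $s^4/n\le1/\delta$. The function $s(N)$ is nonincreasing. Start from $(N_0,s_0)=(N_0,s(N_0))$. Step $k$ doubles $s_k$ if $s_k<s(N_k)$, and otherwise halves $N_k$. Stop at $(N_m,s_m)=(1/2,s(1/2))$. Put
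\[
\mu_k=N_ks_k/n,\qquad\nu_k=N_ks_k^2/n.
\]
The heights visited at a given $N$ are distinct powers of two, each at least $s(2N)\ge c(n/N)^{1/4}e^{L/(320N)}$. Summing over dyadic $N$ gives, for every real $N>0$,
\begin{equation}\label{sums}
\sum_k\frac1{\mu_k}\le C\Big(\frac nL\Big)^{3/4},\qquad
\sum_{k:N_k>N}\frac1{\nu_k}\le C\Big(\frac nN\Big)^{1/2},\qquad
\sum_{k:N_k\le N}\frac1{s_k}\le C\Big(\frac Nn\Big)^{1/4}.
\end{equation}

Let $N_*$ be the power of two in $[3L,6L)$. Call $k$ \emph{early} if $N_k>N_*$, \emph{middle} if $1\le N_k\le N_*$, and \emph{late} if $N_k=1/2$. For early $k$ we have $N_ks_k^4/n\le1.01$, and we set $\vartheta_k=1$. Otherwise set $\vartheta_k=\max(1,N_ks_k^4/n)$. For late $k$ we have $\vartheta_k\le16s_k^4/n$. Geometric summation up to $s_m\asymp(n/\delta)^{1/4}$ gives
\begin{equation}\label{late}
\frac1{\mu_m}+\sum_{k\text{ late}}\frac{\delta\vartheta_k}{\mu_k}\le Cn^{3/4}\delta^{1/4},\qquad
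\frac1{\nu_m}+\sum_{k\text{ late}}\frac{\delta\vartheta_k}{\nu_k}\le C(n\delta)^{1/2}.
\end{equation}

Independently of $G$ and $\sigma$, construct nested sets of days $J_{N_0}\supseteq J_{N_0/2}\supseteq\dots\supseteq J_{1/2}$. Each day enters $J_{N_0}$ independently with probability $N_0/n$. For $N>N_*$, each day of $J_N$ is kept in $J_{N/2}$ by an independent fair coin. For $N\le N_*$, split $J_N$ uniformly into two parts whose sizes differ by at most one, and choose one part by a fair coin. In both cases $J_{N/2}$ and $J_N\setminus J_{N/2}$ are exchangeable given the earlier sets. Moreover,
\begin{equation}\label{count}
P(|J_N|>2N)\le\delta\qquad\text{for each }N.
\end{equation}
For $N\ge N_*$ this is Chernoff's bound. For smaller $N$ it follows from the case $N=N_*$.

Let $\xi_k=s_k\sigma\mathbf 1_{J_{N_k}}\in\mathbf R^n$. Define
\[
(\xi_k',\xi_k'')=\begin{cases}(\xi_{k+1},\ \xi_k-\xi_{k+1})&\text{if step $k$ halves},\\(\xi_k,\ \xi_k)&\text{if step $k$ doubles}.\end{cases}
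\]
The sum $\xi_k'+\xi_k''$ is $\xi_k$ in the first case and $\xi_{k+1}$ in the second. For $k\le j<m$, let $P_{kj}$ be the probability that
\[
X_{kj}=(g_1+\xi_k',\ g_2+\xi_k'',\ g_3+\xi_j',\ g_4+\xi_j'')
\]
is not good.

\medskip\noindent\emph{Step 2: failure probabilities.}
Write $X_{kj}=G+\sigma H$. If $j$ is early, the rows of $H$ are iid and satisfy \eqref{adm}, so
\begin{equation}\label{F1}
P_{kj}\le4\delta\qquad(j\text{ early}).
\end{equation}

In general, the rows of $H$ take at most four nonzero values. At most two occur on $J_{N_k}\setminus J_{N_j}$ and have max norm $s_k$. At most two occur on $J_{N_j}$ and have max norm $s_j$. Condition on the numbers $n_l\ge1$ of rows taking each value that occurs. By \eqref{count}, at a cost $2\delta$ we may assume $|J_{N_k}|\le2N_k$ and $|J_{N_j}|\le2N_j$. Given the counts, the arrangement of the rows is uniform.

Compare this with iid rows that take value $l$ with probability $n_l/(n\vartheta_{(l)})$ and are zero otherwise. Here $\vartheta_{(l)}$ is $\vartheta_k$ for the first group of values and $\vartheta_j$ for the second. This law satisfies \eqref{adm}, and given the counts it has the same uniform arrangement. The function $\varphi(i)=i!\,e^i/i^i$, with $\varphi(0)=1$, is increasing and at most $e\sqrt i$ for $i\ge1$. Hence the comparison law produces the given counts with probability at least
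\[
\frac{\varphi(n)}{\varphi(n-\sum_ln_l)\prod_l\varphi(n_l)}\prod_l\vartheta_{(l)}^{-n_l}\ \ge\ \prod_l\frac{\vartheta_{(l)}^{-n_l}}{e\sqrt{n_l}}.
\]
With $V_k=N_k\vartheta_k^{2N_k}$, we obtain
\begin{equation}\label{F2}
P_{kj}\le C\delta V_kV_j,\qquad\text{and}\qquad P_{kj}\le C\delta V_j\quad\text{if }N_k=N_j.
\end{equation}
Note that $V_k=N_k$ for early $k$, that $V_k\le6L\delta^{-1/20}\le C\delta^{-1/16}$ for middle $k$, and that $V_k\le\vartheta_k$ for late $k$.

We need a sharper bound when $k$ is early and $j$ is late. Condition on the sets down to $J_{N_*}$, with $|J_{N_*}|\le2N_*$. Then $J_{1/2}$ has at most one element, and it equals each singleton in $J_{N_*}$ with probability $1/(2N_*)$. Compare it with a set that contains each day of $J_{N_*}$ independently with probability $\pi=1/(2N_*\vartheta_j)$. That set is empty with probability at least $1/4$, and equals each singleton with probability at least $\pi/4$. So the likelihood ratio is at most $4\vartheta_j$. Unconditionally, the comparison rows are iid and satisfy \eqref{adm}. Thus
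\begin{equation}\label{F3}
P_{kj}\le C\delta\vartheta_j\qquad(k\text{ early},\ j\text{ late}).
\end{equation}

Put $\bar N=A^2n\gamma_1^2\le A^2\delta^{-1/3}$. Let $\chi_k=\delta^{-1/16}$ for middle $k$, and $\chi_k=1$ otherwise. By \eqref{F1}--\eqref{F3}, whenever $N_k\le\bar N$ and $j\ge k$,
\begin{equation}\label{F4}
P_{kj}\le C_A\delta^{1/4}\quad(j\text{ not late}),\qquad P_{kj}\le C\chi_k\delta\vartheta_j\quad(j\text{ late}).
\end{equation}
On the diagonal, $P_{kk}\le C\delta^{15/16}$ for every $k$ that is not late, and $P_{kk}\le C\delta\vartheta_k$ for late $k$. So \eqref{sums} and \eqref{late} give
\begin{equation}\label{F5}
\sum_{k<m}P_{kk}/\nu_k\le C(n\delta)^{1/2}.
\end{equation}

\medskip\noindent\emph{Step 3: the mean of a one-sided defect.}
Fix $k<m$ and put $a=g_1+\xi_k'$ and $b=g_2+\xi_k''$. Let $k'=k+1$ if step $k$ halves and $k'=k$ if it doubles, so that $\xi_k'=\xi_{k'}$. For $k'\le j\le m$, define
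\[
D_{kj}=E\,\psi_{\gamma_1}\big(\partial_1T(a,b;g_3+\xi_j)\big),\qquad D_k=D_{kk'}.
\]
For $k'\le j<m$, the triples $(a,b,g_3+\xi_j')$ and $(a,b,g_4+\xi_j'')$ have the same law. This is clear if step $j$ doubles. If it halves, then $j>k$, and the claim follows from the exchangeability of the two parts.

When $X_{kj}$ is good, the truncation at $\gamma_1$ is inactive and the mixed defect is at most $\gamma_2$. Taking expectations bounds $|D_{kj}-2D_{k,j+1}|$ for a halving step, and $|D_{k,j+1}-2D_{kj}|$ for a doubling step, by $\gamma_2+3\gamma_1P_{kj}$. In either case,
\[
\Big|\frac{D_{kj}}{\mu_j}-\frac{D_{k,j+1}}{\mu_{j+1}}\Big|\le\frac{\gamma_2+3\gamma_1P_{kj}}{\mu_j}.
\]
Sum over $j$, and use $|D_{km}|\le\gamma_1$, $\mu_{k'}\le\mu_k$, \eqref{sums}, \eqref{late} and \eqref{F4}. For $N_k\le\bar N$, this gives
\begin{equation}\label{Dk}
\frac{|D_k|}{\mu_k}\le C_A\big\{\gamma_2(n/L)^{3/4}+\chi_k\gamma_1n^{3/4}\delta^{1/4}\big\}.
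\end{equation}
The hypotheses are symmetric in the two arguments of $T$. So the same bound holds for the quantity $D_k'$ defined with $\partial_2$ in place of $\partial_1$. For every $k$ we also have $|D_k|,|D_k'|\le\gamma_1$.

\medskip\noindent\emph{Step 4: the response along the path.}
Define
\[
h_k=\nu_k^{-1}E\,\psi_M\big(T(g_1+\xi_k,\ g_3+\xi_k)\big).
\]
For $(a,b,x,y)=X_{kk}$, use the identity
\begin{align*}
&T(a+b,x+y)-T(a,x)-T(a,y)-T(b,x)-T(b,y)\\
&\quad=\partial_{12}T(a,b;x,y)+\partial_1T(a,b;x)+\partial_1T(a,b;y)+\partial_2T(a;x,y)+\partial_2T(b;x,y).
\end{align*}
Truncate the terms on the left at $M$ and the one-sided defects at $\gamma_1$. This changes nothing when the sample is good.

For a doubling step, the truncated left side has mean $4\nu_k(h_{k+1}-h_k)$. For a halving step, $\xi_k'$ and $\xi_k''$ have disjoint supports, so the truncations of $T(a,y)$ and $T(b,x)$ have mean zero by oddness. The mean of the left side is then $\nu_k(h_k-h_{k+1})$. Since $(a,b,x,y)$ and $(b,a,y,x)$ have the same law, the truncated one-sided defects have means $D_k,D_k,D_k',D_k'$. Therefore
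\[
\nu_k|h_{k+1}-h_k|\le\gamma_2+2|D_k|+2|D_k'|+CMP_{kk}.
\]
When $N_k>\bar N$, bound the first three terms by $5\gamma_1$. When $N_k\le\bar N$, use \eqref{Dk}, $\nu_k=\mu_ks_k$ and $\mu_k^{-1}\le C(n/L)^{3/4}$. Summing with \eqref{sums} and \eqref{F5} gives
\begin{align*}
|h_0-h_m|\le{}&C\gamma_1(n/\bar N)^{1/2}+C_A(\bar N/n)^{1/4}\big\{\gamma_2(n/L)^{3/4}+\gamma_1n^{3/4}\delta^{1/4}\big\}\\
&+C_A(L/n)^{1/4}\gamma_1n^{3/4}\delta^{3/16}+CM(n\delta)^{1/2},
\end{align*}
where the third term accounts for the middle indices. The first term equals $C/A$, and the second and fourth are at most $C_A\Theta$. The third is at most $C_A\Theta^{2/3}$, because $\gamma_1n^{1/2}\delta^{1/6}\le\Theta^{2/3}$ and $L^{1/4}\delta^{1/48}\le C$.

It remains to evaluate the endpoints. Step $0$ is early and halves, so $X_{00}$ is regular with $\Cov(a+b,x+y)=\nu_0\ge A\gamma_0/4$. Hence
\[
|h_0-1|\le(\gamma_0+8M\delta)/\nu_0\le4/A+C\delta.
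\]
At the other end, $|h_m|\le M/\nu_m\le C_A\Theta$ by \eqref{late}. Altogether,
\[
1\le C/A+C\delta+C_A\Theta^{2/3}.
\]
Choose $A$ large and then $c_0$ small to obtain \eqref{trade}.
\end{proof}

The next lemma extracts a nearly bilinear statistic from a pilot. The mixed defect involves four columns, so a direct argument would need four factors. A sequence of elementary column operations shows that three suffice.

\begin{lem}\label{lem:red}
Let $r\ge3$. Suppose a pairwise pilot has $e_f\le\epsilon_f\le1$, $e_B\le\epsilon_B$ and $e_u\le\epsilon_u$ at level $\delta$, and put $\gamma=(\epsilon_u+\epsilon_B^2)/\Lambda^2$. There is a randomized statistic $T$ with the following property. On every $\kappa$-regular sample with $\kappa\le1/4$, with probability at least $1-C\delta$, the bounds \eqref{defects} hold with the respective right sides
\[
C(\epsilon_f+\epsilon_B/\Lambda+\gamma),\qquad C\min\{\gamma+\epsilon_B/\Lambda,\ \Lambda\gamma+\kappa\epsilon_B/\Lambda\},\qquad C\gamma.
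\]
\end{lem}

\begin{proof}
Let $U_1,U_2$ be independent $N(0,I_n)$ vectors, which form part of the seed. Set
\[
T(v,v')=\Lambda^{-2}T_{12}(\Lambda v+U_1,\Lambda v'+U_2),
\]
where $T_{12}$ is the entry of the pilot for the first two assets.

Take as factor columns $F$ three linearly independent integer combinations of $a,b,x,y$, together with $r-3$ independent standard normal columns. For $\|\beta\|_\infty,\|\beta'\|_\infty\le1$, let the first two assets be $\Lambda F\beta+U_1$ and $\Lambda F\beta'+U_2$. Give the other assets any admissible loadings and independent standard normal noise. Only a fixed finite list of integer combinations is used below, so these laws belong to $\mathcal P(\Lambda)$ if $K_0$ is large enough.

Write $\widehat b_1=\Lambda(\beta+d(\beta))$ and $\widehat b_2=\Lambda(\beta'+d'(\beta'))$. Because the pilot is pairwise, $d(\beta)$ does not depend on $\beta'$, $d'(\beta')$ does not depend on $\beta$, and $\hS_f$ depends on neither. By \eqref{schur}, $T_{12}=\widehat b_1^T\hS_f\widehat b_2+(\hS_u)_{12}$. So with probability at least $1-\delta$ we have $e_f\le\epsilon_f$, $\|d\|_\infty,\|d'\|_\infty\le\epsilon_B/\Lambda$, and
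\begin{equation}\label{rep}
T(F\beta,F\beta')=\beta^T\hS_f\beta'+d(\beta)^T\hS_f\beta'+\beta^T\hS_fd'(\beta')+O(\gamma).
\end{equation}
We use a bounded number of such events and work on their intersection. Taking the factors $a,b,v'$ gives the first bound.

\emph{One-sided defects.} With the same factors, the terms of \eqref{rep} that are linear in $\beta$ cancel in $\partial_1T$. Hence, for each $\beta'$ used,
\begin{equation}\label{one}
\partial_1T(a,b;F\beta')=\Delta^T\beta'+O(\gamma),\qquad\|\Delta\|_\infty\le C\epsilon_B/\Lambda,
\end{equation}
where $\Delta$ does not depend on $\beta'$. In particular $\partial_1T(a,b;v')=\Delta_3+O(\gamma)$, which gives the first term of the minimum.

For the second term, let $F\beta^\circ$ be the population residual of $v'$ on $(a,b)$. The third coordinate of $\beta^\circ$ is $1$, the first two are at most $3\kappa$ in absolute value, and the others vanish. With $\beta'=\beta^\circ/\Lambda$, the second asset is $F\beta^\circ+U_2$. The same two asset series arise in another member of $\mathcal P(\Lambda)$. Its factors are $a$, $b$ and independent normal columns, and its second asset has zero loadings and noise $F\beta^\circ+U_2$. In that model \eqref{rep} holds with $\beta'=0$ on the right side, so $\partial_1T(a,b;F\beta^\circ/\Lambda)=O(\gamma)$. Comparing with \eqref{one} gives $|\Delta^T\beta^\circ|\le C\Lambda\gamma$, and hence $|\Delta_3|\le C(\Lambda\gamma+\kappa\epsilon_B/\Lambda)$. The argument for $\partial_2T$ is symmetric.

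\emph{The mixed defect.} Each main term in \eqref{rep} is linear in at least one of $\beta,\beta'$. Consequently
\begin{equation}\label{dep}
\sum_{i,j}\alpha_i\alpha_j'\,T(F\beta_i,F\beta_j')=O(\gamma)\qquad\text{if}\quad\sum_i\alpha_i\beta_i=\sum_j\alpha_j'\beta_j'=0,
\end{equation}
for sums of bounded length with bounded coefficients. Write $[a,b;x,y]=\partial_{12}T(a,b;x,y)$ and $h(\cdot)=\partial_2T(\cdot\,;x,y)$, so that $[a,b;x,y]=h(a+b)-h(a)-h(b)$. Write $\approx$ for equality up to $O(\gamma)$. For $e\in\{\pm x,\pm y\}$,
\[
[a+e,b;x,y]-[a,b;x,y]=[a+b,e;x,y]-[a,e;x,y]\approx0,
\]
by \eqref{dep} with the factors $(a+b,x,y)$ and $(a,x,y)$. By symmetry, adding or subtracting a member of either pair to a member of the other pair changes the bracket by $O(\gamma)$. Such moves preserve linear independence, so they can be repeated. Four of them give
\begin{align*}
[a,b;x,y]&\approx[a,b;x+a,y]\approx[a,b+x+a;x+a,y]\\
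&\approx[a,b+x+a;x,y]\approx[a,a+b;x,y].
\end{align*}
In the same way, four more moves subtract the second entry from the first. Therefore
\[
[a,b;x,y]\approx[-b,a+b;x,y].
\]
The sum of these two brackets is $-h(b)-h(-b)$, which is $O(\gamma)$ by \eqref{dep} with the factors $(b,x,y)$. So $[a,b;x,y]=O(\gamma)$.
\end{proof}

\begin{proof}[\bf Proof of the lower bounds in Theorems \ref{thm:main} and \ref{thm:front}]
We apply Theorem \ref{thm:add} with failure probability $C\delta$, which affects only the constants when $\delta$ is small.

For Theorem \ref{thm:main}, suppose all three errors are at most $\epsilon=c_1\min(\rho,1)$ at level $\delta$. Lemma \ref{lem:red} allows
\[
\gamma_2=C\epsilon/\Lambda^2,\qquad\gamma_1=C\epsilon/\Lambda,\qquad\gamma_0=\max(C\epsilon,w).
\]
For small $c_1$ and $w$ we have $\gamma_0\le c_0$ and $C_0\gamma_0\le1/4$. Then \eqref{trade} gives
\[
c\le\Big(\frac{\epsilon}{\Lambda^{5/3}w}\Big)^{3/2}+\Big(\frac{\epsilon\sqrt n\,\delta^{1/6}}{\Lambda}\Big)^{3/2}+\epsilon\sqrt{n\delta}+\sqrt{L\delta}\le2c_1^{3/2}+c_1+\sqrt{L\delta}.
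\]
This is false when $c_1$ and $\delta$ are small enough.

For Theorem \ref{thm:front}, denote its small constant by $c_1$, and suppose $e_z\le\eta$ and $e_u\le c_1\phi$ at level $\delta$. By \eqref{shear} we may take $\epsilon_f=\eta$ and $\epsilon_B=C\Lambda\eta$ with $C\ge1$. Recall that $\eta_*=\min(\eta,\Lambda^{2/3}w)$. Since $\eta\le c_1w^{3/5}$, the quantity $\gamma$ of Lemma \ref{lem:red} satisfies
\[
\eta^2\le\gamma\le Cc_1w^{3/2}\eta_*^{-1/2}\le\eta_*.
\]
We may therefore take $\gamma_0=C\eta$ and $\kappa=C_0\gamma_0$. The one-sided defects are at most $C\min(\eta,\Lambda\gamma)$. This is at most $C\eta_*$, because $\Lambda\gamma\le\eta_*$ when $\eta_*=\Lambda^{2/3}w$. Take $\gamma_1=C\eta_*$ and $\gamma_2=C\gamma$. Since $\eta\le c_1n^{-1/2}\delta^{-1/6}$, each of the three terms in \eqref{trade} is at most $Cc_1$. This is a contradiction for small $c_1$.
\end{proof}

\end{document}
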